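# A Short Proof of the Complexity Classification of Control in Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guttmann, Mustajbašić, and Simola classified the complexity of adding or deleting agents in friend-oriented and additive hedonic games so that, in some stable partition, an agent is not alone, two agents are together, or all agents are together. We give a short proof of this classification that uses no earlier theorem on hedonic games or Steiner networks. A degree count replaces the case analysis behind their path algorithm. One small Independent Set construction and a chain of clause agents replace their five exact cover reductions.

Two entries need a correction. Making the grand coalition core stable under additive preferences was stated to be coNP-complete for both control actions. We prove this for every fixed budget, and we prove $\Sigma_2^p$-completeness when the budget is part of the input.

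## 1 Introduction

In a hedonic game, agents split into coalitions, and each agent judges the outcome by the members of his own coalition. Chen, Guttmann, Mustajbašić, and Simola [4] ask what an outside party can achieve by adding (AddAg) or deleting (DelAg) at most $k$ agents. The party wants a stable partition with one of three properties:

- **NA:** a given agent is not alone;
- **PA:** a given pair shares a coalition;
- **GR:** all agents form the grand coalition.

Preferences are friend-oriented (FriHG) or additive (AddHG). Stability means individual rationality (IR), individual stability (IS), Nash stability (NS), or core stability (CS). The main result of [4] is the classification of all these problems, assembled from eleven theorems and several propositions.

**Our contributions.** We prove the whole classification, in the following form.

**Main Theorem.** *All entries of Table 1 hold. Moreover:*

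1. *Every hardness result for NA and PA holds with $k=0$.*
2. *AddHG-IR-NA is NP-hard with $k=0$ and only one feedback arc.*
3. *AddHG-IR-PA and AddHG-CS-PA are NP-hard with $k=0$ on DAGs of maximum degree seven.*
4. *For every fixed $k$ and both actions, AddHG-CS-GR is coNP-complete, even for symmetric preferences.*

| Setting | NA-Add | NA-Del | PA-Add | PA-Del | GR-Add | GR-Del | Proof |
|---|---|---|---|---|---|---|---|
| FriHG: IR, IS, CS (general, SYM); NS (SYM) | P | imm | P | imm | W | P | P1, T1, T2, T4 |
| FriHG: NS (general) | NPc | NPc | NPc | NPc | W | P | T3, T4 |
| FriHG: all concepts (DAG) | never | never | never | never | never | never | P1 |
| AddHG: IR (general) | NPc | imm\* | NPc | imm\* | W | W | P1, T5, T7 |
| AddHG: IR (DAG, SYM); CS (DAG) | P | imm | NPc | imm\* | W | W | P1, P2, T5–T7 |
| AddHG: IS, NS (general, DAG, SYM) | NPc | NPc | NPc | NPc | W | W | T5, T7 |
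| AddHG: CS (general, SYM) | Σ | Σ | Σ | Σ | Σ† | Σ† | T8 |

*Table 1.* SYM and DAG denote symmetric and acyclic preferences. "NPc" means NP-complete, "Σ" means $\Sigma_2^p$-complete, and "W" means W[2]-hard and in XP with respect to $k$. "imm" (immune) means that deleting agents never turns a no-instance into a yes-instance, and "imm\*" adds NP-completeness for $k=0$. "never" means that the goal fails whenever at least two agents are present. The last column refers to our propositions and theorems.

The two entries marked † are listed as coNP-complete in [4]. With $k$ in the input, that is false unless NP = coNP. Item 4 contains the lower bound of [4] and the valid form of its upper bound. Item 3 improves the degree bound of [4] from nine to seven.

The simplifications are as follows.

- **Friends.** For IR and IS, [4] distinguishes three ways in which two friendship walks can meet. We use only that at most two agents have in-degree above one in a minimal solution, which gives a single formula (Theorem 1).
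- **Additive preferences.** Theorems 4–8 of [4] use five separate reductions from exact cover. We use one game with an agent per vertex of a graph and at most four further agents (Theorem 5). Only the degree bound needs a second, short argument (Theorem 6).
- **Imported results.** The proof in [4] invokes a Steiner network algorithm and hardness theorems for the existence of stable partitions. We replace them by direct arguments (Theorems 2, 3, 5, and 8). This also closes a gap in the transfer of one of those theorems (Remark 1).

**Related work.** We know of no proof of the classification other than [4]. Its imported hardness results are due to Sung and Dimitrov [14], Brandt, Bullinger, and Tappe [1], Woeginger [16], and Peters [12]. The link between the core and strong connectivity goes back to Dimitrov et al. [5], and the symmetric case of Lemma 1 appears in Chen et al. [3]. The algorithm in Theorem 2 is the token game of Feldman and Ruhl [7], with vertex costs. Individual rationality under size constraints is studied in [8, 11]. In particular, Fioravantes et al. [8] impose a threshold by a negative edge between two agents, as we do in Theorem 5.

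We retain several ideas from [4]. These are the elementary facts in Section 3 and Proposition 2, the use of a target agent who dislikes (or is disliked by) almost everyone, the propagation along a chain in Theorem 6, the Set Cover constructions, and the balancing agent in Theorem 8. Forcing a utility level through an outside option, as in Theorem 8, is a device used by Peters [12].

**Outline of the paper.** Section 2 gives the definitions and Section 3 the structural facts. Sections 4 and 5 treat friend-oriented and additive preferences, starting with NA and PA and continuing with GR.

## 2 Preliminaries

A *coalition* is a non-empty subset of the agent set $\mathcal V$. For a partition $\Pi$ of $\mathcal V$, we write $\Pi(i)$ for the coalition of agent $i$.

**Preference representations.** In AddHG, agent $i$ has a rational utility $\mu_i(j)$ for each agent $j$, with $\mu_i(i)=0$. He ranks coalitions by $\mu_i(C)=\sum_{j\in C}\mu_i(j)$. The *preference graph* has an arc $(i,j)$ whenever $\mu_i(j)\ne0$. The game is *symmetric* if always $\mu_i(j)=\mu_j(i)$, and we then write $\mu(i,j)$. In constructions, unspecified utilities are zero. To *mirror* an arc is to add its reverse with the same utility.

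In FriHG, we are given a loopless digraph $\mathcal F$. The out-neighbors of an agent are his *friends*, and all other agents are his *enemies*. He prefers coalitions with more friends and, among those with equally many, smaller ones. The game is *symmetric* if friendship is mutual.

A game is a *DAG* if its graph is acyclic. It has *one feedback arc* if deleting one arc makes the graph acyclic.

**Stability concepts.** A coalition is IR if no member prefers being alone. A partition is

- IR if all its coalitions are IR;
- NS if no agent gains by joining another of its coalitions or by becoming a singleton;
- IS if no agent gains by such a move without making a member of the joined coalition worse off;
- CS if no coalition $B$ *blocks* it, where $B$ blocks $\Pi$ if every $i\in B$ strictly prefers $B$ to $\Pi(i)$.

**Control problems.** For AddAg, the agents are divided into original agents $\mathcal U$ and additional agents $\mathcal W$, and we may add at most $k$ agents of $\mathcal W$ to $\mathcal U$. For DelAg, we may delete at most $k$ agents. The question is whether the resulting game can be made to have a stable partition that meets the goal. The agents named in NA and PA are original agents and must remain present. For $k=0$ the two actions coincide, and we omit the action from the problem name.

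**Source problems.** Apart from shortest-path algorithms, we use only the following results. Trivial instances are discarded without comment.

- Independent Set, Clique, and Vertex Cover are NP-complete [9].
- Satisfiability is NP-complete with at most three literals per clause and at most three occurrences per variable [15].
- Set Cover is W[2]-hard with respect to the solution size [6].
- Clique Node Deletion is $\Sigma_2^p$-complete [13]; see also [2, 10]. Given a graph $G$ and integers $k,h$, it asks for a set $D$ of at most $k$ vertices such that $G-D$ has no clique of size $h$.

## 3 Structural Observations

**Relations among the stability concepts.**

**Observation 1.** *NS implies IS, and both IS and CS imply IR. Every IR coalition extends by singletons to an IR partition. For the grand coalition, IR, IS, and NS coincide. In an additive DAG, IR and CS coincide.*

*Proof.* Only the last statement needs an argument. Every coalition in a DAG has a sink. The sink has utility zero there, so he does not improve on an IR partition. ∎

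In FriHG, call a coalition *supported* if every member has a friend in it. These are exactly the IR coalitions with at least two members. The union $K$ of all supported coalitions is supported or empty. It is found by repeatedly deleting agents who have no remaining friend.

**Lemma 1.** *In FriHG, the partition consisting of $K$ (if non-empty) and singletons is IS. For symmetric preferences it is NS.*

*Proof.* The partition is IR. By maximality of $K$, an agent outside $K$ has no friend in $K$. So he neither wants to join $K$ nor accepts a member of $K$. Also by maximality, no two agents outside $K$ are mutual friends. This proves IS. In the symmetric case, the agents outside $K$ are therefore isolated in $\mathcal F$, and nobody wants to move at all. ∎

**Lemma 2.** *In FriHG, every coalition of a CS partition is strongly connected, and the strongly connected components of $\mathcal F$ form a CS partition.*

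*Proof.* If a coalition is not strongly connected, any of its sink components blocks, since its members keep their friends and lose enemies.

Suppose $B$ blocks the partition into components. Let $B'$ be a sink component of $\mathcal F[B]$, contained in the component $C$ of $\mathcal F$. A member of $B'$ has all his friends from $B$ in $B'$. As he prefers $B$ to $C$, all his friends from $C$ are in $B'$ too. Hence $B'=C$. But then $B$ gives him the same friends as $C$ and is no smaller, a contradiction. ∎

**Corollary 1.** *In FriHG, two distinct agents are together in some stable partition if and only if they lie in a common*

- *supported coalition, for IR, IS, and symmetric NS;*
- *strongly connected coalition, for CS.*

*The grand coalition of at least two agents is IR, IS, or NS exactly when it is supported. It is CS exactly when it is strongly connected.*

**Upper bounds.** We can guess the control action and the partition. Then IR, IS, and NS can be checked in polynomial time, and CS in coNP. With Observation 1, this gives all memberships in NP and $\Sigma_2^p$ in Table 1.

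For GR, we can instead try all $|\mathcal V|^{O(k)}$ actions. By Observation 1 and Corollary 1, this gives all memberships in XP. It also places AddHG-CS-GR in coNP for fixed $k$, since a no-certificate lists one blocking coalition per action.

**From pairs to single agents.**

**Lemma 3.** *Let $\Gamma$ be an acyclic (resp. symmetric) additive game with agents $x\neq y$. By adding two agents $p,q$, we can construct an acyclic (resp. symmetric) game $\Gamma'$ such that:*

1. *If $\Gamma$ has an NS partition with $x,y$ together, then $\Gamma'$ has an NS partition with $p$ not alone.*
2. *If $\Gamma'$ has an IS partition with $p$ not alone, then $\Gamma$ has an IR coalition containing $x,y$.*

*Proof.* Set $\mu_q(x)=1$, $\mu_q(y)=-1$, and $\mu_p(a)=-1$ for every agent $a$ of $\Gamma$. In the symmetric case, mirror these arcs.

(1) Add the coalition $\{p,q\}$. Both members have utility zero. Neither can get more, because $x$ and $y$ are together. An old agent would get at most zero by joining them.

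(2) Individual rationality forces $\Pi(p)=\{p,q\}$. If $y\notin\Pi(x)$, then $q$ gains by joining $\Pi(x)$, and nobody there objects. So $y\in\Pi(x)$. ∎

**Immune cases.**

**Proposition 1.** *NA and PA are immune to DelAg for AddHG-IR, for AddHG-CS on DAGs, and for FriHG with IR, IS, CS, or symmetric NS. In a friend-oriented DAG, every stable partition consists of singletons.*

*Proof.* By Observation 1 and Corollary 1, each of these goals asks only for a suitable IR, supported, or strongly connected coalition. Such a coalition keeps its property when the deleted agents return. A DAG has no supported coalition. ∎

## 4 Friend-Oriented Preferences

Give agent $v$ the cost $c(v)=1$ if $v\in\mathcal W$ and $c(v)=0$ otherwise. Let $d(u,v)$ be the least total cost of the interior vertices of a $u$–$v$ walk in $\mathcal F$ with at least one arc. Here $u=v$ is allowed, and $d(u,v)=\infty$ if no such walk exists. These values are computable by shortest paths.

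By Corollary 1, PA-AddAg in the next two theorems amounts to finding a cheapest supported, or strongly connected, coalition containing given agents $x\ne y$. For NA, we try every $y\in\mathcal V\setminus\{x\}$.

**Theorem 1.** *In FriHG, NA-AddAg and PA-AddAg are polynomial-time solvable for IR, for IS, and for NS with symmetric preferences.*

*Proof.* We show that the least cost of a supported coalition containing $x,y$ is

$$\min_{\substack{\{x,y\}\subseteq T\subseteq\mathcal V\\ |T|\le4}}\ \sum_{t\in T}\Big(c(t)+\min_{t'\in T}d(t,t')\Big).$$

For any $T$ with a finite sum, the walks realizing the sum form a supported coalition of at most that cost.

Conversely, let $C$ be an inclusion-minimal supported coalition containing $x,y$. Keep one outgoing arc inside $C$ for each member. By minimality, only $x$ and $y$ can now have in-degree zero. The average in-degree is one, so at most two agents have in-degree above one. Let $T$ consist of these agents and $x,y$.

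From each $t\in T$, follow the kept arcs until $T$ is reached again. Agents of $C\setminus T$ have in-degree one, so none of them is entered twice. Thus the walks end, their interiors are disjoint, and the sum for $T$ is at most $c(C)$. ∎

**Theorem 2.** *In FriHG, NA-AddAg and PA-AddAg are polynomial-time solvable for CS.*

*Proof.* Following [7], define a digraph on $\mathcal V\times\mathcal V$. From $(a,b)$ we may move

- to $(a',b)$ if $(a,a')$ is an arc of $\mathcal F$, at price $c(\{a'\}\setminus\{b\})$;
- to $(a,b')$ if $(b',b)$ is an arc of $\mathcal F$, at price $c(\{b'\}\setminus\{a\})$;
- to $(b,a)$, at price $d(a,b)$ if this is finite.

We show that the least cost of a strongly connected coalition containing $x,y$ is $c(x)$ plus the distance from $(x,x)$ to $(y,y)$.

Given a sequence of moves from $(x,x)$, collect $x$ and all agents paid for, including the interiors of the walks in moves of the third kind. Each move preserves the property that, among the collected agents, $x$ reaches $a$ and $b$ reaches $x$. So at $(y,y)$, the collected agents contain a strongly connected coalition with $x$ and $y$.

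Conversely, let $C\ni x,y$ be strongly connected. In $\mathcal F[C]$, take an $x$–$y$ path $P$ and a $y$–$x$ path $Q$, each with the fewest arcs. For $a\in P$ and $b\in Q$, let
$$R(a,b)=\big(P[a,y]\cup Q[y,b]\big)\setminus\{a,b\}.$$
From any such pair other than $(y,y)$, we find a move that decreases the total length of these two subpaths and whose price is at most the decrease of $c(R)$. This suffices, since $c(R(x,x))\le c(C)-c(x)$.

If $a=b$ or $a\notin Q[y,b]$, move $a$ to its successor $a'$ on $P$. Then $R$ becomes $R\setminus\{a'\}$, as required. If $b\notin P[a,y]$, move $b$ to its predecessor on $Q$ in the same way.

Otherwise both paths visit $a$ and later $b$, and we move to $(b,a)$. Both $P[a,b]$ and $Q[a,b]$ are shortest paths. Hence $Q[y,a]$ followed by $P[a,b]$ is a shortest walk and repeats no vertex. The interior of $P[a,b]$ therefore leaves $R$, and its cost is at least $d(a,b)$. ∎

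For NS without symmetry, we use a sequence of cycles to bound the size of a coalition.

**Theorem 3.** *FriHG-NS-NA and FriHG-NS-PA are NP-hard with $k=0$.*

*Proof.* Let $(G,h)$ be a Vertex Cover instance with $m\ge2$ edges, and let $L=m+2h+1$. Create the following agents.

- A friendless agent $z_1$; put $Z_1=\{z_1\}$.
- For $2\le t\le L$, a directed friendship cycle $Z_t$ on $t$ agents. One of them, $z_t$, also has the friend $z_{t-1}$.
- Mutual friends $x,y$, where $x$ also has the friend $z_L$.
- For each vertex $v$, mutual friends $v,v'$.
- For each edge $uv$, an agent whose friends are $x,y,u,v$ and both members of $Z_2$.

Given a vertex cover $D$ of size at most $h$, form one coalition from $x$, $y$, all edge agents, and all $v,v'$ with $v\in D$. It has at most $L+1$ members. Let each $Z_t$ and each remaining pair be a coalition. Agents with at most one friend do not want to move. Agents $x$ and $z_t$ with $t\ge2$ could reach their other friend only in a coalition that is no smaller. Edge agents have at least three friends, and at most two in any other coalition. So the partition is NS and has $x,y$ together.

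Conversely, let $\Pi$ be any NS partition. Agent $z_1$ is alone, and every agent who has a friend is together with one. If $Z_{t-1}\in\Pi$, then $Z_t\subseteq\Pi(z_t)$, and $|\Pi(z_t)|\le t$ because $z_t$ does not move to $Z_{t-1}$. By induction, every $Z_t$ belongs to $\Pi$. In the same way, $y\in\Pi(x)$ and $|\Pi(x)|\le L+1$.

An edge agent $uv$ could join $Z_2$. So he has at least three friends, or two friends and no enemy. Outside $\Pi(x)$, his only available friends are $u,v$, who come with the enemies $u',v'$. Hence all edge agents are in $\Pi(x)$. Each has another edge agent as an enemy there, and so needs a third friend. Thus the vertices in $\Pi(x)$ form a cover, of size at most $(L+1-m-2)/2=h$. ∎

**Remark 1.** In [4], this entry is derived from [1] by adding an isolated pair of mutual friends. That operation can create an NS partition. Take $Z_1,\dots,Z_4$ and mutual friends $v,v'$, and give the successor $a$ of $z_4$ on $Z_4$ the extra friend $v$. An NS partition would have to be $\{Z_1,\dots,Z_4,\{v,v'\}\}$, from which $a$ deviates. If the added pair joins $\{v,v'\}$, the partition becomes NS.

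**Theorem 4.** *In FriHG, for all four stability concepts, GR-DelAg is polynomial-time solvable, and GR-AddAg is W[2]-hard with respect to $k$, even for symmetric preferences.*

*Proof.* We use Corollary 1. For deletion under IR, IS, or NS, keep $K$, or a single agent if $K$ is empty. Under CS, keep a largest strongly connected component.

For addition, take a Set Cover instance with at least two elements and solution size $k$. Let $\mathcal U$ be the elements and $\mathcal W$ the sets. Each set is a mutual friend of its elements and of all other sets. Adding a cover makes the grand coalition strongly connected and supported. Adding a non-cover leaves some element without a friend. ∎

## 5 Additive Preferences

One construction gives the NP-hardness of all entries for NA and PA.

**Theorem 5.** *With $k=0$, the following problems are NP-hard in AddHG:*

1. *NA for IR, with one feedback arc;*
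2. *NA for IS and NS, both on DAGs and for symmetric preferences;*
3. *PA for IR, IS, and NS, both on DAGs and for symmetric preferences.*

*Proof.* We reduce from deciding whether a graph $G$ on $V=\{1,\dots,n\}$ has independence number $\alpha(G)\ge h$. We may assume $\alpha(G)\ne h$, by taking two disjoint copies of $G$ and replacing $h$ with $2h-1$.

The acyclic game $\Gamma_{\rm DAG}$ has agents $V\cup\{x,y\}$ and utilities
$$\mu_x(y)=-h,\qquad \mu_x(v)=1\ \ (v\in V),\qquad \mu_u(v)=-3\ \ (uv\in E(G),\ u<v).$$
We use two variants of it.

- For $\Gamma_{\rm SYM}$, add $\mu_y(v)=1$ for all $v\in V$, and mirror all arcs.
- For $\Gamma_{\rm FB}$, add an agent $z$, and set $\mu_v(y)=\mu_z(y)=-1$ and $\mu_v(z)=\mu_z(x)=1$ for all $v\in V$. Only the arc $(z,x)$ points backwards in the order $x,1,\dots,n,z,y$.

**Claim 5.1.** *If $\alpha(G)>h$, then $x,y$ are together in an NS partition of $\Gamma_{\rm DAG}$ and of $\Gamma_{\rm SYM}$, and in an IR coalition of $\Gamma_{\rm FB}$.*

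Let $I$ be a maximum independent set, and take $C=I\cup\{x,y\}$ together with singletons. Agent $x$ has utility at least 1 and can get at most 1 elsewhere. In $\Gamma_{\rm DAG}$, everyone else has his maximum utility, zero. In $\Gamma_{\rm SYM}$, agent $y$ is in the same position as $x$. A vertex in $I$ has utility 2 and can get at most 0 elsewhere. A vertex outside $I$ has a neighbor in $I$, so he gets at most $2-3$ from $C$, and at most 0 from a singleton. In $\Gamma_{\rm FB}$, the coalition $C\cup\{z\}$ gives $x$ positive utility and everyone else zero. ⋄

**Claim 5.2.** *If an IR coalition $C$ in any of the three games contains $x,y$, then $\alpha(G)\ge h$.*

Agent $x$ needs at least $h$ vertices in $C$. These are independent, since the smaller endpoint of an edge inside $C$ would have utility at most $2-3$. ⋄

The claims prove (3). Together with Lemma 3, they prove (2). For (1), ask that $y$ be not alone in $\Gamma_{\rm FB}$. In an IR coalition with $y$, every vertex needs $z$, and $z$ needs $x$. So $y$ is not alone exactly when he is with $x$. ∎

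The feedback arc in (1) is needed, unless P = NP.

**Proposition 2.** *AddHG-IR-NA-AddAg is polynomial-time solvable on DAGs and for symmetric preferences. Hence so is AddHG-CS-NA-AddAg on DAGs.*

*Proof.* It suffices to show that every IR coalition $C\supsetneq\{x\}$ contains an IR pair $\{x,a\}$, since we can then try all pairs. If $\mu_x(a)>0$ for some $a\in C$, then $\mu_a(x)\ge0$ in both settings. Otherwise $x$ values all of $C$ at zero. In the symmetric case, any $a$ then works. In a DAG, take a sink $a$ of $C\setminus\{x\}$, for which $\mu_a(x)=\mu_a(C)\ge0$. ∎

**Theorem 6.** *AddHG-IR-PA and AddHG-CS-PA are NP-hard with $k=0$ on DAGs of maximum degree seven.*

*Proof.* By Observation 1, it suffices to treat IR. Take a formula with $m$ clauses, at most three literals per clause, and at most three occurrences per variable. Create agents $a_1,\dots,a_{m+2}$ and one agent per literal. Each positive literal values its negation at $-1$. For $i\le m$, set
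$$\mu_{a_i}(a_{i+1})=-4,\qquad\mu_{a_i}(a_{i+2})=3,\qquad\mu_{a_i}(\ell)=1\quad(\ell\text{ in clause }i).$$
The graph is acyclic, and each agent is incident with at most seven arcs. The target pair is $a_1,a_2$.

All the $a_i$ together with the true literals of a satisfying assignment form an IR coalition. Conversely, for $i\le m$, an IR coalition containing $a_i,a_{i+1}$ must contain both $a_{i+2}$ and a literal of clause $i$. By induction, one containing $a_1,a_2$ meets every clause. It contains no complementary literals, so the formula is satisfiable. ∎

We turn to the grand coalition.

**Theorem 7.** *For both actions, GR in AddHG is W[2]-hard with respect to $k$. This holds for all four concepts on DAGs, and for IR, IS, and NS with symmetric preferences.*

*Proof.* By Observation 1, it suffices to treat IR. Take a Set Cover instance with $n$ elements and solution size $k$, in which element $e$ lies in $f_e\ge1$ sets. The agents are the elements, the sets, and auxiliary agents $b$ and (for AddAg) $b'$. For all sets $S$ and all $e\in S$, define:

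- for AddAg: $\mu_e(S)=1$, $\mu_e(b)=-1$, and $\mu_b(b')=n$, where $\mathcal W$ consists of the sets;
- for DelAg: $\mu_e(S)=-1$, $\mu_e(b)=f_e-1$, and $\mu_S(b)=n$.

Both games are acyclic. Mirror all arcs for the symmetric versions.

Suppose only sets are chosen for addition or deletion. Then the utility of $e$ in the grand coalition is the number of chosen sets containing $e$, minus one. All other agents have non-negative utility. So the grand coalition is IR exactly when the chosen sets form a cover.

In an arbitrary successful deletion, each remaining element lies in a deleted set, since otherwise his utility is at most $-1$. The deleted sets, together with one set for each deleted element, thus form a cover of size at most $k$. ∎

Finally, one gadget gives all six entries for the core.

**Theorem 8.** *For every goal and both actions, control for CS in AddHG is $\Sigma_2^p$-hard, even for symmetric preferences. For NA and PA, this holds with budget zero. For GR, the problem is coNP-hard for every fixed budget.*

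*Proof.* Let $(G,k,h)$ be a Clique Node Deletion instance with vertex set $V$, where $n=|V|>k$ and $h\ge2$. By adding an isolated vertex, we may assume that every vertex has a non-neighbor.

Each game below contains the vertices, a *token* $t_v$ for each vertex $v$, and a balancing agent $b$. For distinct vertices, let $\mu(u,v)=1$ if they are adjacent and $\mu(u,v)=-n$ otherwise. Thus $\mu_v(V)<0$, and all utilities $\mu(v,b)$ defined below are positive.

For $D\subseteq V$, let $\theta_D(v)=h-2+n$ if $v\in D$, and $\theta_D(v)=h-2$ otherwise. Then

$$G-D\text{ has an }h\text{-clique}\iff\text{some non-empty }K\subseteq V\text{ has }\mu_v(K)>\theta_D(v)\text{ for all }v\in K.\tag{$*$}$$

Indeed, $\mu_v(K)<n$ always holds, and $\mu_v(K)<0$ if $K$ contains a non-neighbor of $v$. So the condition on the right says that $K$ avoids $D$ and is a clique of size at least $h$.

*GR-AddAg.* Let $\mathcal W$ be the tokens, and set $\mu(v,t_v)=n$ and $\mu(v,b)=h-2-\mu_v(V)$. After we add the tokens of $D$, vertex $v$ has utility $\theta_D(v)$ in the grand coalition. Agent $b$ and the tokens have no negative utilities, so they lie in no blocking coalition. By $(*)$, the grand coalition is CS exactly when $G-D$ has no $h$-clique.

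*GR-DelAg.* Set $\mu(v,t_v)=-n$ and $\mu(t_v,b)=n$. Add $k+1$ pairs of *guards*. Each guard has mutual utility $1$ with every vertex and $-n$ with his partner. Set $\mu(v,b)=h-2-\mu_v(V)+n-(k+1)$. In the grand coalition, guards and tokens have utility zero, and vertices have $h-2+(k+1)$.

Let $D$ be a solution, and delete its tokens. The grand coalition is IR, and $v$ has utility $\theta_D(v)+k+1$. A blocking coalition $B$ contains neither $b$ nor both guards of a pair. It contains a vertex, since otherwise it offers no positive utility. Each vertex gets at most $k+1$ from $B\setminus V$, so $B\cap V$ contradicts $(*)$.

Conversely, suppose at most $k$ deletions make the grand coalition CS. Let $j\ge1$ be the number of untouched guard pairs. Individual rationality for these guards implies that no vertex was deleted. Let $D$ be the set of vertices whose tokens were deleted. A vertex outside $D$ now has utility at most $h-2+j$. An $h$-clique in $G-D$, together with one guard from each untouched pair, would block. So $D$ is a solution.

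*NA and PA with budget zero.* Set $\mu(v,t_v)=n$ and $\mu(v,b)=h-2-\mu_v(V)+n$. Add three agents.

- A counter $r$, with $\mu(r,b)=2k+1$ and $\mu(r,t_v)=-2$ for all $v$. Put $\beta=\mu_b(V\cup\{r\})$.
- An agent $x$, with $\mu(x,a)=-1$ for all $a\notin\{x,y\}$.
- An agent $y$, with $\mu(y,b)=\beta$ and $\mu(y,a)=-\beta$ for all $a\notin\{x,y,b\}$.

Let $D$ be a solution. Take the partition consisting of $\{x,y\}$, the coalition $V\cup\{b,r\}\cup\{t_v:v\in D\}$, and singletons. It is IR, and $v$ has utility $\theta_D(v)+n$.

Suppose $B$ blocks this partition. Agent $x$ cannot gain. Agent $y$ can then gain only in $\{y,b\}$, where $b$ does not. Without $y$, agent $b$ cannot gain either. So $x,y,b\notin B$, and as before $B$ must contain a vertex. Each vertex gets at most $n$ from $B\setminus V$, which contradicts $(*)$. Thus the partition is CS and has $x,y$ together.

Conversely, let $\Pi$ be CS with $x$ not alone. Then $\Pi(x)=\{x,y\}$. Since $\{y,b\}$ does not block, $V\cup\{r\}\subseteq\Pi(b)$. By individual rationality for $r$, the set $D=\{v:t_v\in\Pi(b)\}$ has size at most $k$. Vertices outside $D$ have utility $h-2+n$, and their tokens have at most zero. An $h$-clique in $G-D$ together with its tokens would block. So $D$ is a solution.

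*Fixed budgets.* Fix $k$, and let $G$ consist of $k+1$ disjoint copies of a graph $H$. Then $(G,k,h)$ is a yes-instance exactly when $H$ has no $h$-clique. The two GR reductions keep the budget $k$, so they give coNP-hardness. ∎

Theorems 1–8, Propositions 1 and 2, and the upper bounds in Section 3 prove the Main Theorem.

## 6 Conclusion

The classification rests on a few mechanisms. In the tractable and immune cases, the goal depends on the existence of a single coalition. Under additive preferences, asking for one specified pair to be together already encodes Independent Set, and two more agents turn that request into the request that one agent be not alone. For the additive core, a budget given in the input adds an existential quantifier, which makes the goal GR $\Sigma_2^p$-complete. We have not tried to optimize the degree bound in Theorem 6, and leave the least degree giving hardness open.
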